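# Sharp Rates and Critical Horizons for the Gaussian Sequential Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che and Namkoong showed that an adaptive experiment with $T$ batches of order $n$ units converges to a Gaussian sequential experiment, and bounded the error for Lipschitz policies by $CM^Tn^{-1/6}$. We determine the worst-case error up to constants that depend on neither $n$ nor $T$. For every reward distribution with three moments, and with no lower bound on sampling probabilities, it is of order $\mathbb E\min\{1,n^{-1/2}A_1\cdots A_{T-1}\}$ for explicit independent variables $A_t\ge1$. The rate in the batch size is therefore $n^{-1/2}$, and exponential growth in the horizon is unavoidable. The approximation breaks down after an explicit multiple of $\log n$ batches, with a Gaussian transition profile. When the inverse sampling probabilities have mean at most $1/\gamma$, the exponential growth disappears: the error is $O(T/\sqrt{n\gamma})$, and this order is also sharp.

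## 1 Introduction

Experiments in medicine, public policy and online commerce are often run in a few large batches, with the allocation of each batch chosen from the results of earlier ones. Planning such an experiment exactly would require knowing the reward distributions. Che and Namkoong [3] avoid this by replacing each batch average with a normal observation. The resulting *Gaussian sequential experiment* is easy to simulate and differentiate, so policies can be designed in it and then deployed on real data.

This approach rests on their limit theorem, which says that a policy generates nearly the same distribution of trajectories in the two experiments when batches are large. The theorem allows sampling probabilities to vanish, as they do when a policy abandons an arm. For Lipschitz policies it comes with the error bound $CM^Tn^{-1/6}$. The bound improves to $CM^Tn^{-1/2}$ under *overlap*, a condition that keeps sampling probabilities away from zero. These bounds suggest that overlap governs the rate in $n$, and that exponential growth in $T$ is present either way.

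We show that the reverse is true. The rate $n^{-1/2}$ holds without overlap, and overlap decides whether the error grows exponentially or linearly in $T$. Both rates come with matching lower bounds.

| Setting | Che and Namkoong [3] | This paper |
|---|---|---|
| Lipschitz policies, no overlap | at most $CM^Tn^{-1/6}$; four moments | exact order $\mathbb E[1\wedge n^{-1/2}A_1\cdots A_{T-1}]$; three moments |
| Lipschitz policies, overlap | at most $CM^Tn^{-1/2}$; four moments | at most $CT/\sqrt{n\gamma}$, which is sharp; three moments |
| Convergence for fixed $T$ | a.e. continuous policies; four moments | two moments; exact condition for dropping continuity |

The two regimes differ because of rarely sampled arms. When an arm is well sampled, a small change in its allocation is hard to detect through the noise in its next observation. When an arm is rarely sampled, the same change can alter the scale of that observation. A policy can feed this change back and multiply it in every epoch.

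**Paper outline.** Section 2 sets up the model and states the results. Section 3 applies them to the Bayes simple regret. Section 4 discusses limitations, earlier work and the origins of our tools. All proofs are in the appendices.

## 2 Gaussian Sequential Experiment

We use the model of [3]. There are $K\ge2$ arms and epochs $t=0,\dots,T-1$. Epoch $t$ has $n_t=b_tn$ units, where $n$ and $n_t$ are positive integers and $0<b_*\le b_t\le b^*$. The vectors of potential rewards are i.i.d. across units, with coordinates
$$R_a=\frac{h_a}{\sqrt n}+\epsilon_a,\qquad \mathbb E\epsilon_a=0,\qquad \operatorname{Var}(\epsilon_a)=s_a^2 .$$
We label the arms so that $s_1\ge\dots\ge s_K>0$, and write $\sigma_{t,a}=s_a/\sqrt{b_t}$.

A policy is a sequence of Borel maps $\pi_t$ from $\mathbb R^{tK}$ to the simplex $\Delta_K$. Given the past, the units of epoch $t$ are assigned to arms with probabilities $\pi_t(X_{<t})$, independently of each other and of their potential rewards. Here $X_{<t}=(X_0,\dots,X_{t-1})$ collects the scaled aggregate rewards
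$$X_{t,a}=\frac1{b_t\sqrt n}\sum_{j=1}^{n_t}\xi^t_{a,j}R^t_{a,j},$$
and $\xi^t_{a,j}$ indicates that unit $j$ receives arm $a$. In the notation of [3], $X_t=\sqrt n\bar R^n_t$.

**Definition 1** ([3]). Let $Z_0,Z_1,\dots$ be i.i.d. $N(0,I_K)$. The Gaussian sequential experiment under $\pi$ is
$$G_{t,a}=h_a\,\pi_{t,a}(G_{<t})+\sigma_{t,a}\sqrt{\pi_{t,a}(G_{<t})}\,Z_{t,a}.$$

We compare the trajectories $X=X_{<T}$ and $G=G_{<T}$ in the bounded Lipschitz distance for the Euclidean norm,
$$d_{\rm BL}(X,G)=\sup\big\{|\mathbb Ef(X)-\mathbb Ef(G)| : f:\mathbb R^{TK}\to[0,1]\text{ is 1-Lipschitz}\big\}.$$

**Assumption 1** (Moments). $\beta:=\max_a\mathbb E|\epsilon_a|^3/s_a^3<\infty$.

Fix $L>0$. Let $\mathcal P_L$ be the set of policies for which every $\sqrt{\pi_{t,a}}$ is $L$-Lipschitz, and define the worst-case error
$$\mathcal E_n(T)=\sup_{\pi\in\mathcal P_L}d_{\rm BL}(X,G).$$
The rate bounds of [3] also require $\pi_{t,a}$ itself to be $L$-Lipschitz. The policies in our lower bounds meet this requirement, so every result below holds for their class as well.

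Throughout, $c$ and $C$ denote positive constants that depend only on $K,L,h,s,\beta,b_*,b^*$. They never depend on $n$, $T$, the policy, or the overlap level $\gamma$ introduced below.

### 2.1 Optimal rate without overlap

Define the independent amplification factors and their product by
$$A_t=\Big(1+L^2\sum_{a=1}^{K-1}\sigma_{t,a}^2Z_{t,a}^2\Big)^{1/2},\qquad \Pi_T=\prod_{t=1}^{T-1}A_t, \tag{1}$$
and let
$$\Psi_n(T)=\mathbb E\big[1\wedge n^{-1/2}\Pi_T\big].$$
Our main result, proved in Appendix A.2, says that $\Psi_n(T)$ is the order of the error.

**Theorem 1.** Under Assumption 1, for all $n$ and $T$,
$$c\,\Psi_n(T)\le\mathcal E_n(T)\le C\,\Psi_n(T).$$

The lower bound holds for every $h$ and every noise distribution, including Gaussian noise. The sum in (1) has only $K-1$ terms because some arm always has probability at least $1/K$, and that arm cannot amplify errors. The average rewards $h$ affect only the constants.

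**Corollary 1.** Let Assumption 1 hold and put $\Lambda=\sup_t\mathbb EA_t\le(1+(K-1)L^2s_1^2/b_*)^{1/2}$. Then
$$\mathcal E_n(T)\le C\Lambda^{T-1}n^{-1/2}.$$
If the batches have equal size and $n\ge(\mathbb EA_1^2)^{2T}$, then also $\mathcal E_n(T)\ge c\Lambda^{T-1}n^{-1/2}$.

See Appendix A.3 for the proof. For equal batches, neither the exponent $1/2$ nor the base $\Lambda$ can be improved. The base in [3] is printed as $M=1+L(\sqrt K s_1^2/b_*+\max_a|h_a|)$, where the variance $s_1^2/b_*$ appears to stand for the corresponding standard deviation. With that reading, $\Lambda<M$.

### 2.2 Breakdown at a logarithmic horizon

We next locate the number of batches at which the approximation stops being uniformly valid. Let $\Phi$ be the standard normal distribution function.

**Theorem 2.** Let Assumption 1 hold and let $b_t\equiv b$. Put $\lambda=\mathbb E\log A_1$ and $\varsigma^2=\operatorname{Var}(\log A_1)$, and let $n\to\infty$.

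1. If $\dfrac{\lambda T_n-\frac12\log n}{\varsigma\sqrt{T_n}}\to x\in[-\infty,\infty]$, then $\mathcal E_n(T_n)\to\Phi(x)$.
2. There is a single policy in $\mathcal P_L$, depending on neither $n$ nor $T$, for which $d_{\rm BL}(X,G)\to1$ whenever $T_n\ge8\lambda^{-1}\log n$.

The proof is in Appendix A.4. The worst-case error rises from $0$ to its largest possible value at $T=(\log n)/(2\lambda)$, within a window of order $\sqrt{\log n}$.

### 2.3 Linear dependence on the horizon under overlap

**Assumption 2** (Overlap at level $\gamma$). $\mathbb E[1/\pi_{t,a}(X_{<t})]\le1/\gamma$ for all $t<T$ and all $a$.

The overlap condition of [3] is $\mathbb E[\max_a\pi_{t,a}^{-3}]\le C_o$. It implies Assumption 2 with $\gamma=C_o^{-1/3}$. Let $\mathcal E_n(T,\gamma)$ be the supremum of $d_{\rm BL}(X,G)$ over policies in $\mathcal P_L$ that satisfy $\pi_{t,a}\ge\gamma$ everywhere.

**Theorem 3.**

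1. Under Assumptions 1 and 2, every $\pi\in\mathcal P_L$ satisfies
$$d_{\rm BL}(X,G)\le\frac{CT}{\sqrt{n\gamma}}.$$
2. Let $h=0$, $b_t\equiv1$, and let each $\epsilon_a$ be uniform on $\{-1,1\}$. There is $\gamma_0=\gamma_0(K,L)>0$ such that for all $n$, $T$ and $\gamma\in(0,\gamma_0]$,
$$c\min\Big\{1,\frac{e^{cT}}{\sqrt n},\frac T{\sqrt{n\gamma}}\Big\}\le\mathcal E_n(T,\gamma)\le C\min\Big\{1,\frac{e^{CT}}{\sqrt n},\frac T{\sqrt{n\gamma}}\Big\}.$$

We prove this in Appendix B. For these binary rewards, the error has exact order $1\wedge T/\sqrt{n\gamma}$ once $T\ge C\log(1/\gamma)$.

Under a floor $\gamma$, each arm receives at least $b_tn\gamma$ units in batch $t$ on average. The approximation is valid as soon as this number is large compared with $T^2$, however small a fraction of the batch it is. A fixed floor extends the range of uniform validity from $T=O(\log n)$ to $T=o(\sqrt n)$.

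### 2.4 Validity for non-Lipschitz policies

The qualitative limit theorem of [3] also holds under weaker conditions. The proof is in Appendix C.

**Proposition 1.** Fix $T$ and $b_0,\dots,b_{T-1}$, and assume only that the variances are finite.

1. If each $\pi_t$ is almost surely continuous at $G_{<t}$, then $X$ converges in distribution to $G$.
2. Let $T\ge2$. Convergence in distribution holds for *every* Borel policy if and only if, for each $a$, some convolution power of the law of $\epsilon_a$ has a nonzero absolutely continuous part. In that case the convergence holds in total variation.

## 3 Bayesian Adaptive Experimentation

The design objective in [3] is the Bayes simple regret. Given a prior $\nu$ on $h$ and a final selection rule $\pi_T$, it equals
$$\mathrm{BSR}(X)=\mathbb E_{h\sim\nu}\,\mathbb E\sum_a\pi_{T,a}(X)\big(\max_{a'}h_{a'}-h_a\big).$$
Che and Namkoong show that $\mathrm{BSR}(X)\to\mathrm{BSR}(G)$. Theorem 1 gives a rate.

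**Corollary 2.** Let Assumption 1 hold, let $\pi\in\mathcal P_L$, and let each $\pi_{T,a}$ be $L$-Lipschitz. Then
$$|\mathrm{BSR}(X)-\mathrm{BSR}(G)|\le C'\,\mathbb E_\nu\big[(1+\|h\|)^4\big]\,\Psi_n(T),$$
where $C'$ depends only on $K,L,s,\beta,b_*,b^*$.

See Appendix A.3 for the proof.

## 4 Discussion

Our lower bounds concern the worst policy in a Lipschitz class. They do not show that a particular algorithm, such as Thompson sampling, fails at a logarithmic horizon. We have not optimized the dependence on $K$. In Theorem 3(2) the constants in the two exponents differ, which leaves a gap for floors $\gamma>0$ when $T$ is below a multiple of $\log(1/\gamma)$.

### 4.1 Related work

Three features of our setting organize the comparison with earlier work.

1. The same policy is run in both experiments, and no parametric reward model is assumed.
2. Sampling probabilities may be zero.
3. The bounds are two-sided and uniform in the horizon.

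**Gaussian approximations and asymptotics.** The closest work is [3], from which we take the model, the metric and the Lipschitz condition. Its approximation has been extended to contextual M-estimation by Che, Jiang, Namkoong and Wang [4], and to experiments with proxy outcomes by Shi and Li [18]. Zhang, Janson and Murphy [19] prove asymptotic normality of batchwise statistics under clipping. Hirano and Porter [9], Adusumilli [1] and Higbee [8] develop limit experiments that represent the attainable behavior of decision rules in regular models. That is a different question from the one in Point 1.

**Rates of convergence.** Niu and Ren [14] obtain bounded Lipschitz rates for weighted test statistics with two arms and two stages. Their rate is $n^{-1/2}$ under fixed clipping and $\sqrt\gamma+(n\gamma)^{-1/2}$ under a vanishing clipping level $\gamma$. The quantity $(n\gamma)^{-1/2}$ thus already appears in their work for $T=2$. Park and Yoshida [15] derive higher-order expansions for a fixed number of batches. To our knowledge, earlier work gives neither the rate $n^{-1/2}$ for the trajectory under Point 2 nor bounds of the kind in Point 3.

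**Couplings and perturbation bounds.** Propagating one-step Wasserstein errors is standard for Markov chains [17], and the random affine recursion we obtain is of the type studied by Kesten [12]. Combining maximal couplings with other couplings [5], and paying for a change of dynamics in total variation [13], are established techniques. Smoothing a sum with a small noise whose characteristic function has compact support goes back to Esseen's smoothing method, and is studied by Bobkov and Marsiglietti [2]. Lemma 4 is a quantitative version of that idea. Lemma 5 is a form of the Hellinger process bound of Kabanov, Liptser and Shiryaev [11]. We include proofs of both lemmas. The new ingredients are the arm-by-arm coupling with a time-dependent threshold, which yields the exact factors $A_t$, and the policies that attain the bounds.

## Appendix A. Derivations without overlap

### A.1 Single-batch estimates

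Write $W_1$ for the Wasserstein distance and $\mathrm{TV}$ for total variation. Let $H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$ be the squared Hellinger distance. Then $d_{\rm BL}\le\mathrm{TV}\le\sqrt2H$, and $H^2$ is subadditive over product measures. Optimal and maximal couplings can be chosen measurably in their marginals; for the former see [10, Corollary 5.22].

We use two classical facts.

- *Mean central limit theorem* [7]. If $\zeta_j$ are i.i.d. with mean $0$ and variance $1$, then $W_1\big(\sum_{j\le m}\zeta_j,N(0,m)\big)\le\mathbb E|\zeta_1|^3$ for every $m$.
- *Harris's inequality* (see [6]). Two bounded, coordinatewise nondecreasing functions of independent real random variables have nonnegative covariance.

Let $P_t(p)$ and $Q_t(p)=\bigotimes_aQ_{t,a}(p)$ be the laws of the observation in epoch $t$ under the allocation $p$, in the finite and Gaussian experiments respectively.

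Let $N_a$ be the number of units assigned to arm $a$, and put $\hat p_a=N_a/n_t$. Different arms use disjoint sets of units. Conditionally on the counts, the coordinates of $X_t$ are therefore independent, and coordinate $a$ is distributed as
$$h_a\hat p_a+\frac1{b_t\sqrt n}\sum_{j\le N_a}\epsilon_{a,j}. \tag{2}$$
Replacing the sum in (2) by a $N(0,N_as_a^2)$ variable gives exactly $Q_{t,a}(\hat p)$. Moreover,
$$\mathbb E|\hat p_a-p_a|\le\sqrt{p_a/n_t},\qquad \mathbb E\big|\sqrt{\hat p_a}-\sqrt{p_a}\big|\le n_t^{-1/2}. \tag{3}$$
The second bound is trivial if $p_a=0$. Otherwise it follows from the first and $|\sqrt{\hat p_a}-\sqrt{p_a}|\le|\hat p_a-p_a|/\sqrt{p_a}$.

**Lemma 1.** For all $p,q\in\Delta_K$, with the convention $0/0=0$,
$$W_1(P_t(p),Q_t(p))\le Cn^{-1/2}, \tag{4}$$
$$H(Q_{t,a}(p),Q_{t,a}(q))\le C\,\frac{|\sqrt{p_a}-\sqrt{q_a}|}{\sqrt{p_a}\vee\sqrt{q_a}}. \tag{5}$$
Both constants grow at most linearly in $1+\|h\|$.

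*Proof.* Apply the mean central limit theorem to each coordinate of (2). The conditional law of $X_t$ given the counts is then within $\beta\sum_as_a/(b_t\sqrt n)$ of $Q_t(\hat p)$ in $W_1$. Using the same normal variables for $\hat p$ and $p$ gives
$$W_1(Q_t(\hat p),Q_t(p))\le\sum_a\Big(|h_a||\hat p_a-p_a|+\sigma_{t,a}\big|\sqrt{\hat p_a}-\sqrt{p_a}\big|\Big).$$
Averaging over the counts and using (3) proves (4).

For (5), put $u=\sqrt{p_a}$ and $v=\sqrt{q_a}$, not both zero. The formula for the affinity of two normal laws gives
$$H^2=1-\sqrt{\frac{2uv}{u^2+v^2}}\exp\Big(-\frac{h_a^2(u^2-v^2)^2}{4\sigma_{t,a}^2(u^2+v^2)}\Big)\le\frac{(u-v)^2}{u^2+v^2}+\frac{h_a^2(u-v)^2}{2\sigma_{t,a}^2}.$$
Since $u,v\le1$, this proves (5). ∎

We will also use the bound
$$\mathbb EA_t^{-1}\le\rho:=\mathbb E\big(1+L^2s_1^2Z_{0,1}^2/b^*\big)^{-1/2}<1 .$$

### A.2 Proof of Theorem 1

**The coupling.** Fix $\pi\in\mathcal P_L$. We construct $X$ and $G$ together, one epoch at a time. Let $\mathcal F_t$ contain all the randomness used before epoch $t$. Write
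$$p=\pi_t(X_{<t}),\qquad q=\pi_t(G_{<t}),\qquad D_t=\|X_{<t}-G_{<t}\|,$$
and define the threshold
$$\theta_t=\frac1{(\sqrt K+L\|h\|)(T-t)^2}.$$
Call arm $a$ *light* if $\sqrt{p_a}\vee\sqrt{q_a}<\theta_t$, and *heavy* otherwise. Some $p_a$ is at least $1/K\ge\theta_t^2$, so at most $K-1$ arms are light.

List the light arms in increasing order, followed by the heavy arms, and let $j(a)$ be the position of arm $a$ in this list. A light arm has $j(a)\le K-1$ and $j(a)\le a$, and hence $\sigma_{t,a}\le\sigma_{t,j(a)}$.

Draw $Z_t\sim N(0,I_K)$ independently of $\mathcal F_t$, define $A_t$ from it by (1), and set
$$Y_{t,a}=h_ap_a+\sigma_{t,a}\sqrt{p_a}\,Z_{t,j(a)}.$$
The permutation $j$ is $\mathcal F_t$-measurable, so $Y_t$ has conditional law $Q_t(p)$. Using fresh independent randomness, complete the epoch as follows.

- Draw $X_t\sim P_t(p)$ optimally coupled with $Y_t$ in $W_1$. By (4), $e_t:=\|X_t-Y_t\|$ satisfies $\mathbb E[e_t\mid\mathcal F_t]\le Cn^{-1/2}$.
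- For each light arm, set $G_{t,a}=h_aq_a+\sigma_{t,a}\sqrt{q_a}\,Z_{t,j(a)}$.
- For each heavy arm separately, draw $G_{t,a}\sim Q_{t,a}(q)$ maximally coupled with $Y_{t,a}$.

The coordinates of $G_t$ are independent given $\mathcal F_t$, so both trajectories have the correct laws.

Let $\tau$ be the first epoch in which $G_{t,a}\ne Y_{t,a}$ for some heavy arm, and put $\tau=T$ if there is none. By (5) and the Lipschitz condition, for $t<T$,
$$\mathbb P(\tau=t\mid\mathcal F_t)\le C(T-t)^2D_t\,\mathbf 1\{\tau\ge t\}. \tag{6}$$

**Growth of the discrepancy.** Let $t<\tau$. Then $Y_t-G_t$ is supported on the light arms. Its noise part has squared norm
$$\sum_{a\text{ light}}\sigma_{t,a}^2(\sqrt{p_a}-\sqrt{q_a})^2Z_{t,j(a)}^2\le(A_t^2-1)D_t^2 .$$
Its mean part has norm at most $2\theta_tL\|h\|D_t\le2(T-t)^{-2}D_t$. The triangle inequality gives
$$D_{t+1}\le\big(1+2(T-t)^{-2}\big)A_tD_t+e_t .$$
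Since $D_0=0$ and $\prod_{k\ge1}(1+2k^{-2})<27$, for $t\le\tau$ we have
$$D_t\le27\bar D_t,\qquad\text{where }\ \bar D_t:=\sum_{v<t}e_vA_{v+1}\cdots A_{t-1}.$$

Define $S_t=\sum_{u\le t}(T-u+1)^2\bar D_u$ and $S=S_T$. The sequence $S_t$ is nondecreasing, $S_0=0$, and $S_t$ is $\mathcal F_t$-measurable. By (6), for every $\delta>0$,
$$\mathbb P(\tau<T,\ S\le\delta)\le C\,\mathbb E\sum_{t=1}^{T-1}(S_t-S_{t-1})\mathbf 1\{S_t\le\delta\}\le C\,\mathbb E[S\wedge\delta].$$
On the event $\tau=T$ we have $D_T\le27S$. Hence
$$d_{\rm BL}(X,G)\le\mathbb E[1\wedge D_T]\le\mathbb P(S>\delta)+C\,\mathbb E[S\wedge\delta]. \tag{7}$$

**The upper bound.** Factor $S=n^{-1/2}\Pi_TV$, where
$$V=\sum_{0\le v<t\le T}(T-t+1)^2\,\sqrt n\,e_v\prod_{u=1}^{v}A_u^{-1}\prod_{u=t}^{T-1}A_u^{-1}. \tag{8}$$
The next lemma is proved in Appendix A.2.1.

**Lemma 2.** For every $z>0$, $\ \mathbb E[V(1\wedge z\Pi_T)]\le C\,\mathbb E[1\wedge z\Pi_T]$. In particular, $\mathbb EV\le C$.

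Take $\delta=1$ in (7) and use $1\wedge S\le(1+V)(1\wedge n^{-1/2}\Pi_T)$. This gives
$$d_{\rm BL}(X,G)\le C\,\mathbb E[1\wedge S]\le C\Psi_n(T).$$

**An amplifying policy.** Put $\bar u=1/(2K)$. Given $L$-Lipschitz functions $u_t$ of the history with values in $[0,\bar u]$, define
$$\pi_{t,a}=u_t^2\quad(a<K),\qquad \pi_{t,K}=1-(K-1)u_t^2. \tag{9}$$
These probabilities and their square roots are 1-Lipschitz functions of $u_t\in[0,\bar u]$. Thus $\pi_{t,a}$ and $\sqrt{\pi_{t,a}}$ are both $L$-Lipschitz. All our lower bounds use policies of the form (9).

Let $x^\circ$ denote the coordinates of $x$ that belong to arms $a<K$. The *amplifier with seed* $u_0\in(0,\bar u]$ is the policy (9) with
$$u_t(x_{<t})=\bar u\wedge L\|x^\circ_{<t}\|\qquad(t\ge1).$$
We test it with $f(x)=1\wedge\|x^\circ\|$.

Construct $G$ as in Definition 1, and put
$$r_t=\|G^\circ_{<t}\|,\qquad V_T'=\sum_{t=1}^{T-1}(A_t\cdots A_{T-1})^{-1}.$$
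Then $\mathbb EV'_T\le\rho/(1-\rho)$. The next lemma is proved in Appendix A.2.2.

**Lemma 3.** For every value of $G_0$ and of $Z_1,\dots,Z_{T-1}$,
$$c\,\frac{1\wedge r_1\Pi_T}{1+V'_T}\le1\wedge r_T\le C(1+V'_T)(1\wedge r_1\Pi_T).$$

The product $\Pi_T$ is increasing in each $A_t$, and $V'_T$ is decreasing. Harris's inequality, together with Jensen's inequality for the left side, turns Lemma 3 into
$$c\,\mathbb E[1\wedge\|x^\circ\|\Pi_T]\le\mathbb E[f(G)\mid G_0=x]\le C\,\mathbb E[1\wedge\|x^\circ\|\Pi_T]. \tag{10}$$

In the first epoch, $G_{0,1}$ is normal with standard deviation $\sigma_{0,1}u_0$. In the finite experiment, the expected number of units assigned to arms $a<K$ is $(K-1)n_0u_0^2$. Consequently, for every $\alpha>0$,
$$\mathbb P(r_1\le\alpha\sigma_{0,1}u_0)\le\alpha,\qquad \mathbb P(X_0^\circ\ne0)+\sqrt n\,\mathbb E\|X_0^\circ\|\le Cnu_0^2. \tag{11}$$

**The lower bound.** Take $u_0=\eta n^{-1/2}$ with $\eta\le\bar u$. Use (10), the first bound in (11) with $\alpha=1/2$, and the inequality $1\wedge yz\ge(1\wedge y)(1\wedge z)$. They give
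$$\mathbb Ef(G)\ge c\eta\Psi_n(T).$$

If $X_0^\circ=0$, the arms $a<K$ are never sampled again, so $f(X)=0$. Given any other value $X_0=x$, the remaining epochs form an experiment of horizon $T-1$ with a policy in $\mathcal P_L$. The upper bound already proved and (10) give
$$\mathbb E[f(X)\mid X_0=x]\le\mathbb E[f(G)\mid G_0=x]+C\Psi_n(T)\le C\big(1+\sqrt n\|x^\circ\|\big)\Psi_n(T).$$
By (11), $\mathbb Ef(X)\le C\eta^2\Psi_n(T)$.

**Conclusion.** We have shown that $\mathcal E_n(T)\ge(c\eta-C\eta^2)\Psi_n(T)$, with constants that do not depend on $\eta$. Choosing $\eta$ to be a small constant completes the proof. ∎

#### A.2.1 Proof of Lemma 2

Let $\phi(y)=1\wedge zy$, and consider the term $(v,t)$ of (8). Put $I=\{1,\dots,v-1\}\cup\{t,\dots,T-1\}$. Let $\Pi'=\Pi_T/A_v$ if $v\ge1$, and $\Pi'=\Pi_T$ if $v=0$.

For $A\ge1$ we have $\phi(y)/A\le\phi(y/A)$. The term multiplied by $\phi(\Pi_T)$ is therefore at most
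$$(T-t+1)^2\sqrt n\,e_v\cdot\phi(\Pi')\prod_{u\in I}A_u^{-1}.$$
The factor following $e_v$ does not involve $A_v$. The variables $A_u$ with $u<v$ are $\mathcal F_v$-measurable. Those with $u>v$ are independent of $\mathcal F_{v+1}$, and $e_v$ is $\mathcal F_{v+1}$-measurable. We may thus integrate out the later variables and then use $\mathbb E[\sqrt ne_v\mid\mathcal F_v]\le C$.

Harris's inequality bounds the remaining expectation:
$$\mathbb E\Big[\phi(\Pi')\prod_{u\in I}A_u^{-1}\Big]\le\rho^{|I|}\,\mathbb E\phi(\Pi')\le\rho^{(v-1)_++T-t}\,\mathbb E\phi(\Pi_T).$$
The series $\sum_{v,k\ge0}(k+1)^2\rho^{(v-1)_++k}$ converges, which proves the first claim. Taking $z=1$ gives the second, because $\Pi_T\ge1$. ∎

#### A.2.2 Proof of Lemma 3

If $r_1=0$, then $r_T=0$. Assume $r_1>0$ and put $\kappa=L^2\|h\|$.

Since $u_t\le Lr_t$, the triangle inequality gives $r_{t+1}\le A_tr_t(1+\kappa r_t)$. Hence $1/r_{t+1}\ge(1/r_t-\kappa)/A_t$, and iterating gives
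$$\frac1{r_T}\ge\frac1{r_1\Pi_T}-\kappa V'_T.$$
If $\kappa V'_Tr_1\Pi_T\le1/2$, then $r_T\le2r_1\Pi_T$. Otherwise $1\le2\kappa V'_Tr_1\Pi_T$. In both cases $1\wedge r_T\le2(1+\kappa V'_T)(1\wedge r_1\Pi_T)$.

For the other direction, let $\bar r=\min\{1,\bar u/L,1/(2\kappa)\}$. If $r_T>\bar r$, the claim holds with $c=\bar r$. Otherwise $r_t\le\bar r$ for all $t\le T$, because $r_t$ is nondecreasing. Then $u_t=Lr_t$ and $r_{t+1}\ge A_tr_t(1-\kappa r_t)$. Hence $1/r_{t+1}\le(1/r_t+2\kappa)/A_t$, and
$$\frac1{r_T}\le\frac1{r_1\Pi_T}+2\kappa V'_T\le\frac{1+2\kappa V'_T}{1\wedge r_1\Pi_T}.\qquad∎$$

### A.3 Proofs of Corollaries 1 and 2

By independence, $\Psi_n(T)\le n^{-1/2}\Lambda^{T-1}$. The bound on $\Lambda$ is Jensen's inequality. For equal batches and $n\ge(\mathbb EA_1^2)^{2T}$, the inequality $1\wedge y\ge y-y^2/4$ gives
$$\Psi_n(T)\ge\frac{\Lambda^{T-1}}{\sqrt n}-\frac{(\mathbb EA_1^2)^{T-1}}{4n}\ge\frac{3\Lambda^{T-1}}{4\sqrt n}.$$
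Corollary 1 now follows from Theorem 1.

In the upper bound of Theorem 1, $h$ enters through three factors: the constant in (4), the constant in (5), and $1/\theta_t$. Each is at most linear in $1+\|h\|$, so $d_{\rm BL}(X,G)\le C'(1+\|h\|)^3\Psi_n(T)$. The function $x\mapsto\sum_a\pi_{T,a}(x)(\max_{a'}h_{a'}-h_a)$ has supremum and Lipschitz constant at most $C'\|h\|$. Integrating over $\nu$ proves Corollary 2. ∎

### A.4 Proof of Theorem 2

**Upper bound.** If $S>\delta$, then $n^{-1/2}\Pi_T>\delta^2$ or $V>1/\delta$. By (7) and $\mathbb EV\le C$,
$$\mathcal E_n(T_n)\le\mathbb P\big(\log\Pi_{T_n}>\tfrac12\log n+2\log\delta\big)+C\delta.$$
For $x=-\infty$, the probability tends to $0$ by Chebyshev's inequality. For $x>-\infty$, we have $T_n\ge c\log n$ for large $n$, and the probability tends to $\Phi(x)$ by the central limit theorem. Letting $\delta\to0$ gives $\limsup\mathcal E_n(T_n)\le\Phi(x)$.

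**The amplifier over long horizons.** Suppose that $T\to\infty$ and that the seeds satisfy $(\lambda T+\log u_0)/(\varsigma\sqrt T)\to x$. We claim that
$$\liminf\mathbb Ef(G)\ge\Phi(x). \tag{12}$$

Let $T'=T-\lfloor T^{1/3}\rfloor$. By (11), $\log r_1\ge\log u_0-O_{\mathbb P}(1)$. The central limit theorem then gives $\liminf\mathbb P(r_1\Pi_{T'}\ge1)\ge\Phi(x)$. By Lemma 3 and Markov's inequality for $1+V'_{T'}$,
$$\liminf\mathbb P(r_{T'}\ge c\delta)\ge\Phi(x)-C\delta.$$

On the event $r_{T'}\ge c\delta$, every later epoch has $u_t\ge\bar u\wedge Lc\delta$. In each such epoch, the conditional probability that $|G_{t,1}|\ge1$ is at least a positive constant depending on $\delta$. Since $T-T'\to\infty$, the probability that this event occurs and $f(G)<1$ tends to zero. Letting $\delta\to0$ proves (12).

In the finite experiment, (11) gives $\mathbb Ef(X)\le\mathbb P(X_0^\circ\neq0)\le Cnu_0^2$.

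**Part 1.** Only the case $x>-\infty$ needs a lower bound. Take $u_0=n^{-1/2}/\log n$. Then $\mathbb Ef(X)\to0$, and (12) applies because $\log\log n=o(\sqrt{T_n})$.

**Part 2.** Use any allocation in epoch $0$. On each block of epochs $[2^i,2^{i+1})$, run a fresh amplifier with seed $\bar ue^{-\lambda2^i/2}$ that uses only the observations from that block. This policy lies in $\mathcal P_L$.

Let $i$ be the least integer with $\lambda2^i\ge2\log n$. For large $n$, block $i$ ends before epoch $8\lambda^{-1}\log n$. Apply $f$ to this block alone. Its seed is at most $1/n$, so $\mathbb Ef(X)\to0$. Claim (12) applies with horizon $2^i$ and $x=\infty$, so $\mathbb Ef(G)\to1$. ∎

## Appendix B. Derivations under overlap

### B.1 Proof of Theorem 3(1)

**Smoothing.** Let $U$ have density proportional to $(\sin(x/4)/x)^4$. It has finite variance, and its characteristic function $\psi$ vanishes outside $[-1,1]$. The next lemma is proved in Appendix B.1.1.

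**Lemma 4.** Let $\zeta_j$ be i.i.d. and independent of $U$, with mean $0$, variance $1$ and $\mathbb E|\zeta_1|^3\le\beta$. Then, for $m\ge1$ and an absolute constant $C$,
$$\mathrm{TV}\Big(\sum_{j\le m}\zeta_j+\beta U,\ N(0,m)\Big)\le\frac{C\beta}{\sqrt m}.$$

Let $U_{t,a}$ be i.i.d. copies of $U$, independent of $X$, and put
$$\tilde X_{t,a}=X_{t,a}+\frac{\beta s_a}{b_t\sqrt n}U_{t,a}.$$
This noise is used only in the proof, and the policy still sees $X$. The difference $\tilde X-X$ is independent of $X$, and $\mathbb E\|\tilde X-X\|^2\le CT/n$.

Let $\tilde P_t(p)$ be the law of $\tilde X_t$ under the allocation $p$. Condition on the counts and apply Lemma 4 to (2), using the trivial bound $1$ when $N_a=0$. Then apply (5) to pass from $\hat p$ to $p$. For $p$ with positive coordinates, this gives
$$\mathrm{TV}(\tilde P_t(p),Q_t(p))\le C\sum_a\mathbb E\Big[\frac1{\sqrt{1+N_a}}+\frac{|\sqrt{\hat p_a}-\sqrt{p_a}|}{\sqrt{p_a}}\Big]\le C\sum_a\frac1{\sqrt{np_a}}. \tag{13}$$
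The last step uses (3) and the binomial bound $\mathbb E(1+N_a)^{-1}\le(n_tp_a)^{-1}$.

**An intermediate process.** Construct $Y$ alongside $(X,\tilde X)$, using fresh randomness in each epoch.

- If $Y_{<t}=\tilde X_{<t}$, draw $Y_t\sim Q_t(\pi_t(X_{<t}))$ maximally coupled with $\tilde X_t$.
- Otherwise, draw $Y_t\sim Q_t(\pi_t(Y_{<t}))$ independently.

By (13), Assumption 2 and Jensen's inequality,
$$\mathbb P(Y\ne\tilde X)\le\frac{CT}{\sqrt{n\gamma}}.$$
To compare $Y$ with $G$, we use the following lemma, proved in Appendix B.1.2.

**Lemma 5.** Let $Y_t$ be $\mathcal F_{t+1}$-measurable, with conditional law $\mu_t$ given $\mathcal F_t$. Put $H_t=H(\mu_t,Q_t(\pi_t(Y_{<t})))$. Then
$$\mathrm{TV}(Y,G)\le4\Big(\sum_{t<T}\mathbb EH_t^2\Big)^{1/2}.$$

Take $\mathcal F_t$ to contain all the randomness used before epoch $t$. If $Y_{<t}\ne\tilde X_{<t}$, then $H_t=0$. Otherwise (5) gives
$$H_t^2\le C\|\tilde X-X\|^2\sum_a\frac1{\pi_{t,a}(X_{<t})}.$$
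The two random factors on the right are independent, so $\mathbb EH_t^2\le CT/(n\gamma)$. Hence $\mathrm{TV}(Y,G)\le CT/\sqrt{n\gamma}$.

**Conclusion.** Since $\gamma\le1$,
$$d_{\rm BL}(X,G)\le\mathbb E\|X-\tilde X\|+\mathbb P(Y\ne\tilde X)+\mathrm{TV}(Y,G)\le\frac{CT}{\sqrt{n\gamma}}.\qquad∎$$

#### B.1.1 Proof of Lemma 4

Put $\delta=\beta/\sqrt m$. We may assume $\delta\le1/2$, which forces $m\ge4$ because $\beta\ge1$. Let $\varphi$ be the characteristic function of $\zeta_1$. For $|x|\le1/\beta$, Taylor's theorem gives
$$|\varphi(x)|\le e^{-x^2/3},\qquad|\varphi(x)-e^{-x^2/2}|\le\beta|x|^3,\qquad|\varphi'(x)+xe^{-x^2/2}|\le\beta x^2.$$

Write $w(y)=\varphi(y/\sqrt m)$ and $z(y)=e^{-y^2/(2m)}$. For $|y|\le1/\delta$ and $k\in\{m-1,m\}$,
$$|w^k-z^k|\le k|w-z|e^{-(k-1)y^2/(3m)}\le\delta|y|^3e^{-y^2/6}.$$
On the same range,
$$|(w^m-z^m)'|\le m|w|^{m-1}|w'-z'|+m|z'||w^{m-1}-z^{m-1}|\le\delta(y^2+y^4)e^{-y^2/6}.$$

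Let $d$ be the density of $m^{-1/2}(\sum_j\zeta_j+\beta U)$ minus the standard normal density. Its Fourier transform is
$$\hat d(y)=\psi(\delta y)(w^m-z^m)+(\psi(\delta y)-1)e^{-y^2/2}.$$
The first term vanishes for $|y|>1/\delta$, and $|\psi'|\le\mathbb E|U|$. Thus $|\hat d|+|\hat d'|\le C\delta(1+y^4)e^{-y^2/6}$ on all of $\mathbb R$. By the Cauchy–Schwarz inequality and Plancherel's theorem,
$$\Big(\int|d|\Big)^2\le C\int(1+x^2)d(x)^2\,dx\le C\int\big(|\hat d|^2+|\hat d'|^2\big)\le C\delta^2.\qquad∎$$

#### B.1.2 Proof of Lemma 5

Let $\ell_t$ be the density, evaluated at $Y_t$, of the $\mu_t$-absolutely continuous part of $Q_t(\pi_t(Y_{<t}))$. Then
$$\mathbb E[\ell_t\mid\mathcal F_t]\le1,\qquad \mathbb E[\sqrt{\ell_t}\mid\mathcal F_t]=1-H_t^2.$$
Put $J_t=\prod_{v<t}\sqrt{\ell_v}$. Integrating out the epochs from last to first gives $\mathbb E[J_T^2\mathbf 1\{Y\in B\}]\le\mathbb P(G\in B)$ for every Borel set $B$. Therefore
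$$\mathrm{TV}(Y,G)\le\mathbb E(1-J_T^2)_+\le2\,\mathbb E(1-J_T)_+ .$$

Let $\tau=T\wedge\min\{t:J_t>2\}$. Then $(1-J_T)_+\le|1-J_\tau|$ and $\mathbb EJ_\tau^2\le1$. Consequently
$$\mathbb E(1-J_\tau)^2\le2(1-\mathbb EJ_\tau)=2\,\mathbb E\sum_{t<\tau}J_tH_t^2\le4\sum_{t<T}\mathbb EH_t^2 .$$
The Cauchy–Schwarz inequality completes the proof. ∎

### B.2 Proof of Theorem 3(2)

The upper bound follows from Corollary 1 and part 1.

For the lower bound, we construct two policies that agree on every history the finite experiment can produce. They give $X$ the same law. By the triangle inequality, one of them has error at least half the distance between their Gaussian experiments.

Put $g=\sqrt\gamma$. Both policies have the form (9) with $u_t\in[g,\bar u]$, so they respect the floor $\gamma$. Let $y_t$ be the observation of arm $1$ in epoch $t$. In the finite experiment $y_t\in n^{-1/2}\mathbb Z$, and in the Gaussian experiment $y_t=u_tZ_{t,1}$.

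We need an amplifier that is unlikely to be triggered by the noise at the floor. Let $r_*=1\wedge(2\bar u/L)$. Given $r_0\ge0$ and i.i.d. standard normal variables $z_k$, define
$$v_k=g\vee\big(\bar u\wedge L(r_k-3g\sqrt k)\big),\qquad r_{k+1}^2=r_k^2+v_k^2z_k^2. \tag{14}$$
The next lemma is proved in Appendix B.2.1.

**Lemma 6.** There are positive constants $C_0,C_1,g_0$, depending only on $K$ and $L$, with the following property. Let $g\le g_0$, $k_*=\lceil C_0\log(1/g)\rceil$ and $F(r_0)=\mathbb E[1\wedge(r_{k_*}/r_*)]$. Then $F(0)\le1/4$, and $F(r_0)\ge7/8$ for all $r_0\ge C_1g$.

**The two policies.** Let $m=\lfloor T/3\rfloor$, and assume for now that $m\ge64\vee k_*$. Put $\bar w=2C_1+20$. Choose $\gamma_0$ so that $\sqrt{\gamma_0}\le g_0\wedge\big(\bar u/(2+\bar w)\big)$. For a parameter $w\in[0,\bar w]$, the policies run in three phases.

1. In epochs $0,\dots,m-1$, both use $u_t=\bar u$. Define
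$$d=\operatorname{dist}\big((y_0,\dots,y_{m-1}),\,n^{-1/2}\mathbb Z^m\big),\qquad\omega=1\wedge\frac{L\sqrt m\,d}g .$$
2. In epochs $m,\dots,2m-1$, the first policy uses $u_t=g(1+w/\sqrt m)$, and the second uses $u_t=g(1+(w+\omega)/\sqrt m)$. Define
$$r_0=\big(\|(y_m,\dots,y_{2m-1})\|-g(\sqrt m+6)\big)_+ .$$
3. In epoch $2m+k$, both use the value $v_k$ from (14), computed with $r_k^2=r_0^2+\sum_{i<k}y_{2m+i}^2$.

The functions $d$ and $r_k$ are 1-Lipschitz in the history, so every $u_t$ is $L$-Lipschitz. In the finite experiment $\omega=0$, so the two policies coincide there.

**Separating the Gaussian experiments.** We use the 1-Lipschitz test function $r_*\wedge r_{k_*}$. Let $\chi$ be the norm of a standard normal vector in $\mathbb R^m$, and define for $w\ge0$
$$\bar F(w)=\mathbb E\,F\Big(g\big((1+w/\sqrt m)\chi-\sqrt m-6\big)_+\Big).$$
The test function has mean $r_*\bar F(w)$ under the first policy and $r_*\mathbb E\bar F(w+\omega)$ under the second.

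We have $\mathbb E(\chi-\sqrt m)^2\le\mathbb E(\chi^2-m)^2/m=2$. Thus $|\chi-\sqrt m|\le4$ with probability at least $7/8$, and on this event $\chi/\sqrt m\in[1/2,3/2]$. On the same event, the argument of $F$ is $0$ if $w\le1$, and is at least $C_1g$ if $w\ge\bar w$.

By Lemma 6, $\bar F\le3/8$ on $[0,1]$ and $\bar F\ge3/4$ on $[\bar w,\infty)$. Since $0\le\omega\le1$,
$$\int_0^{\bar w}\big(\mathbb E\bar F(w+\omega)-\bar F(w)\big)\,dw=\mathbb E\Big[\int_{\bar w}^{\bar w+\omega}\bar F-\int_0^\omega\bar F\Big]\ge\frac38\,\mathbb E\omega .$$
For some $w\in[0,\bar w]$, the two Gaussian experiments are therefore at distance at least $c\,\mathbb E\omega$.

**The size of $\mathbb E\omega$.** We have $d\le\bar d:=\frac12\sqrt{m/n}$, and so
$$\omega\ge\Big(\frac d{\bar d}\Big)^2\Big(1\wedge\frac{Lm}{2g\sqrt n}\Big).$$
Moreover,
$$\mathbb E(d/\bar d)^2=4\,\mathbb E\operatorname{dist}(\bar u\sqrt nZ_{0,1},\mathbb Z)^2\ge c. \tag{15}$$
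Indeed, $\alpha\mapsto\mathbb E\operatorname{dist}(\alpha Z_{0,1},\mathbb Z)^2$ is positive and continuous on $[\bar u,\infty)$, and tends to $1/12$ as $\alpha\to\infty$.

We conclude that there is a constant $C_2$ such that
$$\mathcal E_n(T,\gamma)\ge c\Big(1\wedge\frac T{\sqrt{n\gamma}}\Big)\qquad\text{if }\gamma\le\gamma_0\text{ and }T\ge C_2\log(1/\gamma). \tag{16}$$

**Shorter horizons.** Suppose first that $T\ge C_2\log(1/\gamma_0)$. Apply (16) with the larger floor $\gamma'=\gamma\vee e^{-T/C_2}\le\gamma_0$. This gives
$$\mathcal E_n(T,\gamma)\ge\mathcal E_n(T,\gamma')\ge c\min\Big\{1,\frac{e^{T/(2C_2)}}{\sqrt n},\frac T{\sqrt{n\gamma}}\Big\}.$$

In the remaining case $T$ is bounded by a constant, so a lower bound of $cn^{-1/2}$ suffices. Take $u_t\equiv\bar u$ and the test function $\operatorname{dist}(y_0,n^{-1/2}\mathbb Z)$. It vanishes in the finite experiment. By (15), it has mean at least $cn^{-1/2}$ in the Gaussian experiment. ∎

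#### B.2.1 Proof of Lemma 6

Let $B_k=\prod_{i<k}(1+L^2z_i^2/4)^{1/2}$. By the strong law of large numbers, there are $\alpha,\delta>0$ such that the event $\{B_k\ge\delta e^{\alpha k}\text{ for all }k\}$ has probability at least $7/8$. Put $C_0=1/\alpha$. Choose $C_1\ge1/\delta$ so that $C_1\delta e^{\alpha k}\ge6\sqrt k$ for all $k$.

Let $r_0\ge C_1g$, and work on this event. Suppose that $C_1gB_k\le r_k<r_*$. Then $r_k\ge6g\sqrt k$ and $Lr_k/2\le\bar u$, so $v_k\ge Lr_k/2$. It follows that $r_{k+1}\ge C_1gB_{k+1}$. By induction and the monotonicity of $r_k$,
$$r_{k_*}\ge r_*\wedge ge^{\alpha k_*}=r_*.$$
Hence $F(r_0)\ge7/8$.

Now let $r_0=0$. The averages $k^{-1}\sum_{i<k}z_i^2$ form a nonnegative reverse martingale with mean $1$. By Doob's maximal inequality, they all stay at most $9$ with probability at least $8/9$. On that event, induction gives $r_k\le3g\sqrt k$ and $v_k=g$ for all $k$. Hence
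$$F(0)\le\frac19+\frac{3g\sqrt{k_*}}{r_*},$$
which is at most $1/4$ when $g_0$ is small enough. ∎

## Appendix C. Proof of Proposition 1

**Part 1.** Let $w_{a,m}=W_1\big(\sum_{j\le m}\epsilon_{a,j},N(0,ms_a^2)\big)$. The central limit theorem and uniform integrability give $w_{a,m}=o(\sqrt m)$. Therefore $n^{-1/2}\max_{m\le n_t}w_{a,m}\to0$. Using this in place of the mean central limit theorem, the proof of (4) gives
$$\sup_pW_1(P_t(p),Q_t(p))\to0.$$

Construct $G$ as in Definition 1. Construct $Y_t$ from the same $Z_t$ with the allocation $\pi_t(X_{<t})$, and couple $X_t$ optimally with $Y_t$. Then $\mathbb E\|X_t-Y_t\|\to0$.

Suppose that $X_{<t}\to G_{<t}$ in probability. The continuous mapping theorem gives $\pi_t(X_{<t})\to\pi_t(G_{<t})$ in probability. Hence $Y_t\to G_t$ and $X_t\to G_t$ in probability. The claim follows by induction on $t$.

**Part 2, sufficiency.** Prokhorov's theorem [16] concerns i.i.d. variables with finite positive variance. It states that their standardized sums converge to $N(0,1)$ in total variation if and only if some convolution power of their law has a nonzero absolutely continuous part.

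Fix $p\in\Delta_K$. If $p_a=0$, coordinate $a$ is zero in both experiments. If $p_a>0$, then $N_a\to\infty$ and $\hat p_a\to p_a$ in probability. By (2), Prokhorov's theorem and (5),
$$\delta_{n,t}(p):=\mathrm{TV}(P_t(p),Q_t(p))\to0.$$
Coupling the two experiments maximally for as long as their histories agree gives
$$\mathrm{TV}(X,G)\le\sum_{t<T}\mathbb E\,\delta_{n,t}(\pi_t(G_{<t})).$$
The law of $G$ does not depend on $n$, so the right side tends to zero by dominated convergence.

**Part 2, necessity.** Suppose that all convolution powers of the law of some $\epsilon_a$ are singular. Let $\pi_0$ be uniform. By (2), the law of $X_{0,a}$ is singular for each $n$. Taking a union over $n$, we obtain one Lebesgue-null Borel set $B$ such that $X_{0,a}\in B$ almost surely for every $n$.

Let $\pi_1$ put all its mass on arm $1$ if $x_{0,a}\in B$, and on arm $2$ otherwise. Then $X_{1,2}=0$ almost surely for every $n$, whereas $G_{1,2}\sim N(h_2,\sigma_{1,2}^2)$. Convergence in distribution fails for this policy. ∎
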